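# SECOND-ORDER ASYMPTOTICS FOR SOME RANDOM CLUSTERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $n$ points be drawn independently and uniformly from a compact region of $R^m$, $m\ge2$, with regular boundary, and cover them by $k$ equal balls of least radius. We compare this radius with the one given by a thinnest covering of space. For the maximum norm it is smaller by a fraction $(1+o(1))k/n$ when $n^{m/(m+1)}\ll k\ll n$. When $n^{1/2}\ll k\ll n$, it is smaller by a fraction of exact order $(k/n)^{1/2}$ for discs in the plane. In the same range it is larger by a fraction of exact order $(k/n)^{1/m}$ for the maximum norm if the centres must be sample points. Weaker estimates are proved for Euclidean balls in higher dimensions.

## 1. Introduction

Fix $m\ge2$ and a compact set $D\subseteq R^m$ of volume $V>0$. We assume that the points within distance $t\le1$ of $\partial D$ occupy volume $O(t)$, as they do for any convex body. Let $X$ consist of $n$ independent uniform points of $D$. We study the first three problems of Frieze [4], under the Euclidean norm $\|\ \|_e$ and the maximum norm $\|\ \|_\infty$.

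**Problem 1.** Choose $k$ centres in $D$ to minimise the largest distance from a point of $X$ to its nearest centre.

**Problem 2.** Do the same with the centres chosen from $X$.

**Problem 3.** Split $X$ into $k$ classes to minimise the largest diameter of a class.

Denote the optimal values by $z_1^*,z_2^*,z_3^*$. Let $N(L)$ be the least number of Euclidean unit balls covering a cube of side $L$, and let $\vartheta_m=\lim N(L)/L^m$. Kershner [7] proved that $\vartheta_2=2/(3\sqrt3)$, which is attained by the hexagonal covering. Put
$$r_e=(\vartheta_mV/k)^{1/m},\quad r_\infty=\tfrac12(V/k)^{1/m},\quad d=k/n,\quad \ell=\log(1/d),\quad \omega=k^{-1/m}.$$
The positive constants $c,C,d_0$ depend only on $m$ and $D$. We write *whp* for "with probability tending to 1 along every sequence with $k\to\infty$ and $d\le d_0$".

For $\|\ \|_\infty$ we prove that whp
$$\frac{z_1^*}{r_\infty},\ \frac{z_3^*}{2r_\infty}=1-d+O(d^{6/5}\ell+\omega),\tag{1.1}$$
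$$1+cd^{1/m}-C\omega\le z_2^*/r_\infty\le1+Cd^{1/m}+C\omega.\tag{1.2}$$
For $\|\ \|_e$ and $m=2$ we prove that whp
$$1-Cd^{1/2}-C\omega\le z_1^*/r_e\le1-cd^{1/2}+C\omega,\tag{1.3}$$
and for $\|\ \|_e$ and every $m$ that whp
$$1-C(d\ell)^{1/m}-C\omega\le z_1^*/r_e\le z_2^*/r_e\le1+Cd^{1/m}+C\omega.\tag{1.4}$$
The term $\omega$ comes from the boundary of $D$. It is $o(d)$ when $k\gg n^{m/(m+1)}$, and $o(d^{1/m})$ when $k\gg n^{1/2}$.

For small $d$, Theorems 2.1 and 2.2 of [4] bound $z_1^*$ from below by $(1-O(\sqrt d))(V/kc_m)^{1/m}$ and by $(1-O(d\ell))r_\infty$ respectively, where $c_m$ is the volume of the unit ball. The leading term has since been settled. Zemel [11] showed that the random problem is asymptotically equivalent to covering $D$ when $k=o(n/\log n)$. Bonato et al. [1] obtained the corresponding result for the domination number of planar random geometric graphs. The closest work is that of Mitsche and Penrose [10]. They prove laws of large numbers for domination, clique covering and related functionals, both for bounded mean degree and for mean degree tending to infinity arbitrarily slowly.

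These are first-order results. Estimate (1.1) gives the second term with its constant, and (1.2) and (1.3) give its sign and exact order. To our knowledge none of the three was known. We make no claim for $d>d_0$, and the exact order for Euclidean balls with $m\ge3$ remains open.

As in [4], the lower bounds come from a first moment calculation. We count approximate positions of the centres instead of partitions of $X$. In a nearly optimal cover most centres can be predicted from their neighbours, so there are few positions to count. The upper bounds come from deforming a regular covering to suit the sample.

Several ingredients are borrowed. The triangle estimate in Lemma 2.2 is the classical route to Kershner's theorem; see Gruber [5] for its stability. The rhombi in that lemma are familiar from isoradial graphs [6]. Lemma 2.5 is in the spirit of bounds by the number of support constraints [2]. Lemma 2.7 adapts the Lipschitz percolation argument of Dirr et al. [3], and Theorem 2.4 uses a variant of Lindley's recursion [8].

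## 2. Analysis of problem 1

**Notation.** A *standard ball* is a Euclidean ball of radius 1 or a cube of side 1, according to the norm. Set $(r,\vartheta)=(r_e,\vartheta_m)$ or $(r_\infty,1)$ accordingly. To test a radius $r(1+\zeta)$, we rescale so that balls of this radius become standard. The rescaled region, still called $D$, has volume
$$W=\vartheta^{-1}k(1+\zeta)^{-m}.$$
Put $\mu=n/W$. Our choices of $\zeta$ involve an adjustable constant, usually called $A$. We choose $d_0$ after that constant and take $k$ large. Thus $|\zeta|$ is small, $\mu$ has order $1/d$, and the constants implied by $O(\cdot)$ do not depend on $A$.

A *cell* is a set $v+[0,1)^m$ with $v\in Z^m$, and *near* means within distance 10. There are $O(k)$ cells near $D$, and $O(\omega k)$ within any fixed distance of $\partial D$. The coordinate vectors are $e_1,\dots,e_m$. Let $\kappa(X)$ be the least number of standard balls, with arbitrary centres, that cover $X$. We use three elementary facts.

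(a) *A minimum cover has $O(1)$ centres per cell, whether or not the centres must lie in $X$.* Indeed, the points covered from one cell can be split into $O(1)$ groups of diameter at most $1/2$, and each group can be covered from one of its members. The same replacement shows that requiring the centres to lie in $D$ costs $O(\omega k)$ extra balls.

(b) *An event that is increasing or decreasing in $X$ has at most twice the probability it has for a Poisson process of intensity $\mu$ on $D$.* This holds because $n$ is a median of the Poisson distribution of mean $n$. Since $\kappa$ is monotone, we take $X$ to be Poisson throughout the proofs of this section.

(c) *For $0<x\le1/2$, the number of vectors in $Z^M$ of $l_1$-norm at most $T$ is at most*
$$x^{-T}\Big(\frac{1+x}{1-x}\Big)^M\le\exp(T\log(1/x)+3Mx).\tag{2.1}$$

We begin with lower bounds for $\|\ \|_e$. Every periodic covering of space by unit balls has density at least $\vartheta$, density meaning the number of centres per unit volume. Repeating a minimum cover of a large cube gives periodic coverings of density arbitrarily close to $\vartheta$, with $O(1)$ centres per cell.

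**Lemma 2.1.** *Any cover of $D$ by Euclidean unit balls has at least $\vartheta W-O(\omega k)$ members.*

**Proof.** Let the cover have $N$ balls and fix $L>\operatorname{diam}D$. Take a uniformly random translate of a covering of density $\vartheta'$ whose period is a multiple of $L$ in each coordinate. Delete the balls contained in a set $D+Lv$, $v\in Z^m$, and put a copy of the given cover on each such set.

The result is a periodic covering of expected density $\vartheta'+(N-\vartheta'W')/L^m$, where $W'=W-O(\omega k)$ is the volume of the set of centres of unit balls inside $D$. This is at least $\vartheta$. Let $\vartheta'\to\vartheta$. □

Put $\tau=(4\mu^{-1}\log\mu)^{1/m}$ and lay down a grid of mesh $\tau$. The number of grid cubes inside $D$ that miss $X$ is binomial with mean $O(d^3k)$. By Chebyshev's inequality, whp
$$\text{at most } dk \text{ grid cubes inside } D \text{ miss } X.\tag{2.2}$$
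Call $x$ *safe* if the ball of radius 10 about $x$ lies in $D$ and contains no grid cube missing $X$. Under (2.2), the unsafe points near $D$ lie in $O((d+\omega)k)$ cells. If the unit balls centred at $Y$ cover $X$, then
$$\operatorname{dist}(x',Y)\le1+\sqrt m\,\tau\quad\text{for every } x' \text{ within distance 9 of a safe point.}\tag{2.3}$$

**Lemma 2.2.** *Let $m=2$, $\varepsilon=\sqrt d+\omega$ and $\zeta=-A\varepsilon$, with $A$ large. For each integer power $\delta$ of 2 in $[A\varepsilon/16,4\tau]$ there is a deterministic family $\mathcal F_\delta$ of at most $e^{Ck}$ finite sets with the following property. If (2.2) holds and $\kappa(X)\le k$, then for some $\delta$ and some $\hat Y\in\mathcal F_\delta$ the set*
$$\Omega=\{x\in D:\operatorname{dist}(x,\hat Y)>1+\delta/8\}$$
*misses $X$ and has area at least $c\delta^2k$. Here $c$ and $C$ do not depend on $A$.*

**Proof.** Put $\alpha=3\sqrt3/4$, so that $W\ge(2\alpha+A\varepsilon)k$. Let $Y$ be the set of centres of a minimum cover. By (2.3), every safe point is interior to the convex hull of $Y$. Take a Delaunay triangulation of $Y$ and let $\mathcal T$ be the set of triangles that contain a safe point. Their total area is at least $W-O(\varepsilon k)$, and summing angles gives $|\mathcal T|\le2k$.

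For $T\in\mathcal T$, let $o_T$ be the circumcentre, $1+\xi_T$ the circumradius, and $s_T$ the largest deviation of an angle from $\pi/3$. We have $\xi_T\le2\tau$. Otherwise the circumdisc, whose interior misses $Y$, would contain a disc of radius $1+2\tau$ containing the safe point, contrary to (2.3).

A triangle of circumradius $R$ has area $2R^2$ times the product of the sines of its angles. This product has a unique, nondegenerate maximum at the equilateral triangle. With $\xi^\pm=\max(\pm\xi,0)$, it follows that
$$\operatorname{area}T\le\alpha+4\xi_T^+-c(\xi_T^-+s_T^2).$$
Summing over $\mathcal T$ gives, for large $A$,
$$\tfrac12A\varepsilon k+c\sum(\xi_T^-+s_T^2)\le4\sum\xi_T^+.$$
Let $\delta$ be the power of 2 with $\delta k\le\sum\xi_T^+<2\delta k$. It lies in the stated range, and
$$\sum(|\xi_T|+s_T^2)=O(\delta k).\tag{2.4}$$

Round each $y\in Y$ to a nearest point $\hat y$ of $(\delta/8)Z^2$, obtaining $\hat Y$. Then $\Omega$ misses $X$, and it contains the open disc of radius $(\xi_T-\delta/4)^+$ about each $o_T$. These radii sum to at least $\delta k/2$. By (a), each point lies in $O(1)$ of the discs. The Cauchy–Schwarz inequality now gives $\operatorname{area}\Omega\ge c\delta^2k$.

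It remains to count the sets $\hat Y$ that can arise for a given $\delta$. Put $\sigma=\delta^{1/3}$. Call $y\in Y$ *good* if it is safe and every triangle at $y$ has $s_T\le\sigma$ and $|\xi_T|\le\sigma$. A good centre is surrounded by exactly six triangles. By (a) and (2.4), all but $O(\sigma k)$ centres are good.

By averaging, we can choose a direction, called horizontal, so that only $O(\sigma k)$ good centres have an edge within angle $3\sigma$ of it. Call these centres, and those that are not good, *exceptional*. At any other centre $y$, successive edges are at most $\pi/3+\sigma$ apart. Hence $y$ has three consecutive neighbours $y_1,y_2,y_3$, in anticlockwise order, strictly below it.

Let $T=yy_1y_2$ and $T'=yy_2y_3$. Both are acute, with sides $\sqrt3+O(\sigma)$. Let $p(a,b)$ be the point at distance 1 from $a$ and $b$ that lies to the left of the directed line $ab$. It is a smooth function of $a$ and $b$ when their distance is close to $\sqrt3$. The circumcentre of $T$ lies on the perpendicular bisector of a side of length $L$, at distance $((1+\xi_T)^2-L^2/4)^{1/2}$ from that side. Therefore
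$$o_T=p(y_1,y_2)+O(|\xi_T|),\qquad o_{T'}=p(y_2,y_3)+O(|\xi_{T'}|),$$
$$o_T+o_{T'}=y+y_2+O(|\xi_T|+|\xi_{T'}|).$$
The last relation says that $y,o_T,y_2,o_{T'}$ nearly form a rhombus. Consequently
$$\hat y=p(\hat y_1,\hat y_2)+p(\hat y_2,\hat y_3)-\hat y_2+O(\delta+|\xi_T|+|\xi_{T'}|).\tag{2.5}$$

Label the centres cell by cell and record the following data.

1. The number of centres in each cell. There are $e^{O(k)}$ possibilities, by (2.1).
2. Which centres are exceptional, and for each other centre the labels of $y_1,y_2,y_3$. There are $e^{O(k)}$ possibilities, by (a).
3. The rounded positions of the exceptional centres. There are $\exp(O(\sigma k\log(1/\delta)))=e^{O(k)}$ possibilities.
4. For each other centre, the difference between $\hat y$ and the rounded prediction (2.5), in units of $\delta/8$. By (2.4) these integer vectors have total $l_1$-norm $O(k)$, so there are $e^{O(k)}$ possibilities.

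Each centre is predicted from lower ones, so the references contain no cycle and the data determine $\hat Y$. □

**Theorem 2.1.** *For $\|\ \|_e$, whp $z_1^*\ge r_e(1-C(d\ell)^{1/m}-C\omega)$. If $m=2$, then whp $z_1^*\ge r_e(1-C\sqrt d-C\omega)$.*

**Proof.** Suppose that (2.2) holds and $\kappa(X)\le k$. By (2.3), $D$ can be covered by $k+O((d+\omega)k)$ balls of radius $1+\sqrt m\,\tau$. Lemma 2.1, rescaled, gives $\vartheta W\le k(1+O(\tau+\omega))$. This is false for $\zeta=-A((d\ell)^{1/m}+\omega)$ and large $A$, which proves the first statement.

For $m=2$ take $\zeta$ as in Lemma 2.2. The probability that (2.2) holds and $\kappa(X)\le k$ is at most $\sum_\delta\exp(Ck-c\mu\delta^2k)$. The smallest $\delta$ satisfies $\mu\delta^2\ge cA^2$, so the sum is $O(e^{-k})$ for large $A$. □

We turn to lower bounds for $\|\ \|_\infty$.

**Notation.** A *configuration* is a family $y=(y_b)$ of at most $k$ points, with $O(1)$ per cell as in (a), whose cubes $Q_b=y_b+[0,1]^m$ all meet $D$. Let $N(x)$ now denote the number of these cubes containing $x$. Let $U(y)$ be the volume of the part of $D$ that they leave uncovered. With $D^+$ the set of points within distance 5 of $D$, put $\Delta(y)=\int_{D^+}|N-1|$. Since $|N-1|=N-1+2\cdot1_{N=0}$,
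$$\Delta(y)\le k-W+2U(y)+O(\omega k).\tag{2.6}$$
A *template* is a family $t=(t_b)$ of at most $k$ points. We say that $y$ *fits $t$ within $\eta$* if the two families have the same size and, after relabelling, $y_b\in t_b+[0,\eta]^m$ for all $b$.

**Lemma 2.3.** *Whp every configuration whose cubes cover $X$ has $U(y)\le Cd\ell k$.*

**Proof.** Round each $y_b$ down to $t_b\in\mu^{-1}Z^m$. By (2.1) with $x=\mu^{-m}$, there are $e^{O(\ell k)}$ possible results. The boxes $t_b+[0,1+1/\mu]^m$ cover $X$ and leave uncovered a part of $D$ of volume at least $U(y)-O(dk)$. A fixed subset of $D$ of volume $u$ misses $X$ with probability $e^{-\mu u}$. A union bound finishes the proof. □

**Lemma 2.4.** *Let $0<\delta\le\eta\le1/2$. There is a set of at most*
$$\exp\big(Ck(\delta/\eta)\log(e\eta/\delta)\big)$$
*templates such that every configuration with $\Delta(y)\le\delta k$ fits one of them within $\eta$.*

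**Proof.** Let $\Lambda$ be the set of integer points within distance 3 of $D$. For $s\in[0,1)^m$ put
$$\Gamma(s)=\sum_{v\in\Lambda}\Big(|N(v+s)-1|+\sum_{i=1}^m\int_0^1|N(v+s+ue_i)-1|\,du\Big).$$
The mean of $\Gamma$ is at most $(m+1)\delta k$. Choose $s$ such that $\Gamma(s)\le(m+1)\delta k$ and each cube contains exactly one point of $s+Z^m$.

Call $v$ *regular* if $N(v+s)=1$. In that case $v$ and its lattice neighbours lie in $\Lambda$, and we write $v+g(v)$ for the lower corner of the cube containing $v+s$. Put $g(v)=0$ otherwise, so that $|g_i|\le1$ everywhere. At most $\Gamma(s)$ points of $\Lambda$ are irregular, and at most $2\Gamma(s)$ cubes are not attached to a regular point.

Suppose that $v$ and $v+e_i$ are both regular. A cube meeting the segment from $v+s$ to $v+s+e_i$ contains one of its ends, so exactly two cubes meet it. Their gap or overlap along the segment has length $|g_i(v+e_i)-g_i(v)|$, and this equals the corresponding integral in $\Gamma(s)$. Allowing for the irregular points,
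$$\sum_{v,i}|g_i(v+e_i)-g_i(v)|\le(2m+1)\Gamma(s).$$

Put $f_i(v)=\lfloor2g_i(v)/\eta+u\rfloor$, with one $u$ uniform in $[0,1)$. The mean of $|\lfloor a+u\rfloor-\lfloor b+u\rfloor|$ is $|a-b|$. Hence some $u$ gives
$$\sum_{v,i}|f_i(v+e_i)-f_i(v)|=O(\delta k/\eta).$$
For the cube attached to a regular $v$, use the template point with coordinates $v_i+\frac\eta2(f_i(v)-1)$. For each remaining cube, round its corner down to $\eta Z^m$. Then $y$ fits this template within $\eta$.

Each $f_i$ has finite support, so it is determined by its differences in direction $i$, and these vanish outside $\Lambda$. By (2.1) with $x=\delta/(2\eta)$, the number of choices for $f$ is within the stated bound. By (2.1) with $x=\delta\eta^m$, the irregular points and the remaining template points can be chosen in $\exp(O(\delta k\log(e/\delta)))$ ways. This is also within the bound, because $x\log(e/x)$ increases on $(0,1]$. □

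The next lemma supplies the coefficient of $d$ in (1.1).

**Lemma 2.5.** *Let $\eta,\theta\in(0,1/2]$. Suppose that some configuration with $\Delta\le\eta k$ fits the template $t$ within $\eta$. Then the probability that $X$ is covered by a configuration fitting $t$ within $\eta$ is at most*
$$(1-\theta)^{-mk}\exp\big(-\theta\mu(W-k-C\eta^2k)\big).$$

**Proof.** Put $B_b=t_b+[0,1+\eta]^m$. The *lower* and *upper slabs* of $B_b$ in direction $i$ are
$$L_{bi}=\{x\in B_b:x_i\le t_{bi}+\eta\}\quad\text{and}\quad\{x\in B_b:x_i\ge t_{bi}+1\}.$$
Let $Z$ be the set of points that lie in two lower slabs, or in two slabs of different directions.

We first show that $\operatorname{vol}Z=O(\eta^2k)$. Each $B_b$ meets $O(1)$ others, and two slabs of different directions meet in volume $O(\eta^2)$. For $a\ne b$, the cubes of the configuration in the hypothesis satisfy
$$\operatorname{vol}(L_{ai}\cap L_{bi})\le\eta\operatorname{vol}(B_a\cap B_b)\le\eta\operatorname{vol}(Q_a\cap Q_b)+O(\eta^2).$$
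The first inequality holds because, if the slabs meet, $B_a\cap B_b$ has length at least 1 in direction $i$. As $N$ is bounded, $\sum_{a<b}\operatorname{vol}(Q_a\cap Q_b)=\int\binom N2=O(\Delta)$. This proves the estimate.

We now construct corners $h_b\in t_b+[0,\eta]^m$ from $X$. For each $i$, take the labels $b$ in increasing order of $t_{bi}$ and define
$$E_{bi}=\{x\in (D\cap L_{bi})\setminus Z:\ x_i>h_{ai}+1\text{ for all }a\ne b\text{ with }x\in B_a\},$$
$$h_{bi}=\min\big(\{t_{bi}+\eta\}\cup\{x_i:x\in X\cap E_{bi}\}\big),\qquad S_{bi}=\{x\in E_{bi}:x_i<h_{bi}\}.$$
If $x\in L_{bi}\setminus Z$ lies in $B_a$ with $a\ne b$, then $x_i>t_{ai}+\eta$, so $t_{ai}<t_{bi}$. The recursion is therefore well defined.

The sets $L_{bi}\setminus Z$ are deterministic and disjoint. Revealing $X$ in them one at a time, we see that $\mu\operatorname{vol}S_{bi}$ is conditionally dominated by an exponential variable of mean 1. Hence $\Sigma=\sum_{b,i}\operatorname{vol}S_{bi}$ satisfies
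$$\mathrm E\,e^{\theta\mu\Sigma}\le(1-\theta)^{-mk}.\tag{2.7}$$

Let $S$ be the part of $D$ left uncovered by the cubes $h_b+[0,1]^m$, and let $S_0$ be the part of $S$ outside all lower slabs. Consider $x\in (S\cap L_{bi})\setminus Z$. Whenever $x\in B_a$ and $j\neq i$, we have $t_{aj}+\eta<x_j<t_{aj}+1$. So only the $i$th coordinate can exclude $x$ from the cube at $h_a$. For $a\ne b$ this forces $x_i>h_{ai}+1$, and for $a=b$ it forces $x_i<h_{bi}$. Thus $x\in S_{bi}$. Since $\operatorname{vol}S\ge W-k$,
$$\operatorname{vol}S_0\ge W-k-\operatorname{vol}Z-\Sigma.\tag{2.8}$$

Now suppose that a configuration $y$ fitting $t$ covers $X$. We claim that $y_{bi}\le h_{bi}$, by induction in the order above. A point $x\in X\cap E_{bi}$ cannot lie in $Q_a$ with $a\ne b$, since then $x_i\le y_{ai}+1\le h_{ai}+1$. It therefore lies in $Q_b$, so $x_i\ge y_{bi}$, and the claim follows.

By the claim, a point of $Q_b$ outside the lower slabs also lies in $h_b+[0,1]^m$. Hence $S_0$ misses $X$. But $S_0$ is determined by the points of $X$ in the lower slabs, and is disjoint from those slabs. The probability that it misses $X$ is thus
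$$\mathrm E\,e^{-\mu\operatorname{vol}S_0}\le\mathrm E\,e^{-\theta\mu\operatorname{vol}S_0}.$$
Apply (2.8) and (2.7). □

**Theorem 2.2.** *For $\|\ \|_\infty$, whp $z_1^*\ge r_\infty(1-d-Cd^{6/5}\ell-C\omega)$. This holds even if centres outside $D$ are allowed.*

**Proof.** Put $\varepsilon=d^{6/5}\ell+\omega$ and $\zeta=-d-A\varepsilon$. We show that whp no configuration covers $X$. If $\omega>d\ell$, every configuration has $U\ge W-k\ge Ad\ell k$, and Lemma 2.3 suffices.

Let $\omega\le d\ell$. By Lemma 2.3 and (2.6), whp every covering configuration has $\Delta\le\delta k$, where $\delta=Cd\ell$. Take $\eta=d^{3/5}$ and $\theta=d^{1/5}\ell$. Lemma 2.4 provides $e^{O(\theta^2k)}$ templates, and we discard those not fitted by any configuration with $\Delta\le\delta k$. We have $\mu\eta^2k=O(\theta k)$ and
$$\mu(W-k)=n\big(1-(1-d-A\varepsilon)^m\big)\ge mk+(A/2-O(1))\theta k.$$
Also $-\log(1-\theta)\le\theta+\theta^2$. Summing the bound of Lemma 2.5 over the templates gives at most $\exp(-(A/2-O(1))\theta^2k)$. For large $A$ this tends to zero, since $\theta^2k\ge\omega^{2/5}k\ge k^{4/5}$. □

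For the upper bounds we regard $X$ as the restriction to $D$ of a Poisson process $\Pi$ of intensity $\mu$ on $R^m$. Our constructions fail in a few places, where we add extra balls.

**Lemma 2.6.** *Let $G(X)$ change by $O(1)$ when the points in one cell are altered. Suppose that $G\le G_0+R$, where $G_0$ is deterministic, $R\ge0$ and $\mathrm ER\le d^3k$. Then whp $G\le G_0+2d^2k$.*

**Proof.** By Markov's inequality the failure probability is at most $d$. By the bounded differences inequality [9], applied to the $O(k)$ independent cells, it is also at most $\exp(-cd^4k)$. Use the first bound if $d\le k^{-1/5}$ and the second otherwise. □

The function $\kappa$ has the required bounded differences, since a cell can be covered by $O(1)$ balls.

In the next lemma, *acceptable* may mean either "containing no point of $\Pi$" or "containing a point of $\Pi$", with one meaning used throughout.

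**Lemma 2.7.** *For $K,M\ge1$ there is $\varepsilon_0=\varepsilon_0(m,K,M)>0$ with the following property. Let $P\subseteq R^m$ have at most $M$ points per cell, and let $0<\sigma\le1/(m+1)$. Suppose that a Euclidean ball of radius $K\sigma$ is acceptable with probability at least $1-\varepsilon_0$. Then there is a random surjection $\phi:R^m\to R^m$ such that, in both norms:*

(i) *$\phi$ is $(1+m\sigma)$-Lipschitz and moves each point by at most 2;*

(ii) *for each $p\in P$, with probability at least $1-2^{1-1/\sigma}$, the point $\phi(p)$ is within $m\sigma$ of the centre of an acceptable Euclidean ball of radius $K\sigma$.*

We say that $p$ *fails* if the event in (ii) does not occur.

**Proof.** Consider sites $(v,j)$ with $v\in Z^m$ and $j=0,1,\dots$. Call $(v,j)$ *closed* if $j\le1/\sigma$ and, for some $p\in P$ in the cell of $v$, the ball of radius $K\sigma$ about $p+j\sigma e_1$ is unacceptable.

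Among sites with $j\le1/\sigma$, the balls of one site meet those of at most $M'=M'(m,K,M)$ others. Any $u$ sites therefore include $u/(M'+1)$ independent ones. So they are all closed with probability at most $q^u$, where $q=(M\varepsilon_0)^{1/(M'+1)}$. Choose $\varepsilon_0$ so that $(2m+1)^2q\le1/2$.

Allow a step from $(v,j)$ to $(v,j+1)$ when $(v,j)$ is closed, and to $(v\pm e_i,j-1)$ whenever $j\ge1$. Let $F(v)$ be the greatest $j$ such that $(v,j)$ can be reached from some site of height zero. Then $0\le F\le\lfloor1/\sigma\rfloor+1$, the site $(v,F(v))$ is not closed, and $F$ differs by at most 1 at lattice neighbours.

A self-avoiding path to $(v,j)$ with $h$ downward steps uses $j+h$ distinct closed sites. Hence $(v,j)$ is reached with probability at most
$$\sum_{h\ge0}(2m+1)^{j+2h}q^{j+h}\le2^{1-j}.$$
It follows that $\operatorname{Prob}(F(v)>1/\sigma)\le2^{1-1/\sigma}$.

Extend $F$ by $F(x)=\min_v(F(v)+\|x-v\|_1)$ and put $\phi(x)=x+\sigma F(x)e_1$. This map satisfies (i) and takes each line parallel to $e_1$ onto itself. If $p$ lies in the cell of $v$, then $\phi(p)$ is within $m\sigma$ of $p+\sigma F(v)e_1$, which gives (ii). □

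**Theorem 2.3.** *Suppose that $\vartheta_m$ is attained by a periodic covering, as it is for $m=2$. Then for $\|\ \|_e$, whp $z_1^*\le r_e(1-cd^{1/m}+C\omega)$.*

**Proof.** Fix such a covering, with centres $Y_0$. Its Voronoi polytopes have finitely many shapes. Take one with its centre at the origin, and write a point of it as a convex combination $x=\sum\lambda_pp$ of the vertices. All vertices have norm at most 1, so
$$1-\|x\|_e^2\ge\tfrac12\sum_{p,p'}\lambda_p\lambda_{p'}\|p-p'\|_e^2\ge c(1-\max_p\lambda_p).$$
Thus every $x\in R^m$ is within $O(1-\operatorname{dist}(x,Y_0))$ of a Voronoi vertex.

Put $\sigma=ad^{1/m}$ and $\zeta=-\sigma/2+A\omega$. By averaging, some translate $Y$ of $(1+\sigma)Y_0$ has at most
$$G_0=\vartheta W(1+\sigma)^{-m}+O(\omega k)\le k(1-\sigma/4-A\omega/2)+O(\omega k)$$
points near $D$. Apply Lemma 2.7 to the set $P$ of Voronoi vertices of $Y$, with empty balls acceptable. We take $K$ to be a large constant, and then $a$ so small that the hypothesis holds. Place unit balls at $\phi(y)$ for the points $y\in Y$ near $D$.

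If $x=\phi(x')\in X$ is left uncovered, then $\operatorname{dist}(x',Y)>1/(1+m\sigma)$. So $x'$ is within $O(\sigma)$ of some $p\in P$ near $D$, and $x$ is within $O(\sigma)$ of $\phi(p)$. These constants do not depend on $K$. For large $K$ the vertex $p$ must therefore fail, since otherwise $x$ would lie in an empty ball.

One extra ball at $\phi(p)$ for each failed $p$ near $D$ completes the cover. The expected number of extra balls is $O(2^{-1/\sigma}k)\le d^3k$. By Lemma 2.6 and (a), whp $G_0+2d^2k+O(\omega k)$ balls centred in $D$ suffice. This is at most $k$ for large $A$. □

**Theorem 2.4.** *For $\|\ \|_\infty$, whp $z_1^*\le r_\infty(1-d+Cd^{6/5}+C\omega)$.*

**Proof.** Put $\varepsilon=d^{6/5}+\omega$ and $\zeta=-d+A\varepsilon$, and let
$$\beta=\mu^{-1/5},\qquad\gamma=(1-\beta)/\mu,\qquad\eta=\mu^{-3/4}.$$
Divide space into the boxes $H_v=(1+\gamma)(v+[0,1)^m)$, $v\in Z^m$. The *depths* of $x\in H_v$ are $u_i(x)=(1+\gamma)(v_i+1)-x_i$. A point of $\Pi$ is a *corner point* if at least two of its depths are less than $\eta$.

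To each $v$ we assign the unit cube with lower corner $(1+\gamma)v-w(v)$, where $w$ is defined as follows. Choose $v_0$ smaller than all indices of the boxes meeting $D$, and put $w_i(v)=0$ for $v_i\le v_0$. Let $\mathcal N_i(v)=\{v':v_i'=v_i,\ \|v'-v\|_\infty\le1\}$. For $v_i\ge v_0$ use two rules.

1. If some $H_{v'}$ with $v'\in\mathcal N_i(v)$ contains a corner point, put $w_i(v+e_i)=\gamma+\max\{w_i(v'):v'\in\mathcal N_i(v)\}$.
2. Otherwise consider the points $x\in\Pi\cap H_v$ with $u_i(x)<\gamma+w_i(v)$ and with $u_j(x)\ge\eta$ for all $j\ne i$. Let $w_i(v+e_i)$ be the largest of their depths $u_i(x)$, or 0 if there are none.

The values of $w_i$ on the layer $v_i=j$ depend only on the points in earlier layers. Let $M_j$ be the supremum of $\mathrm E\,e^{\beta\mu w_i(v)}$ over this layer.

Rule 1 applies with probability $O(\mu\eta^2)=O(\mu^{-1/2})$, independently of the earlier layers. The depths examined in rule 2 come from a Poisson process of rate $\mu(1+\gamma-\eta)^{m-1}\le\mu$. Given the earlier layers, the value that rule 2 would produce is therefore stochastically at most $(w_i(v)+\gamma-\chi)^+$, where $\chi$ is exponential of rate $\mu$. Hence
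$$M_{j+1}\le1+\Big(\frac{e^{\beta(1-\beta)}}{1+\beta}+O(\mu^{-1/2})\Big)M_j\le1+(1-\beta^2/4)M_j,$$
and so $M_j\le4/\beta^2$ for all $j$. By Markov's inequality,
$$\operatorname{Prob}(\gamma+w_i(v)>\eta)=O\big(\mu^{2/5}\exp(-\mu^{1/20})\big).\tag{2.9}$$

For $J\subseteq\{1,\dots,m\}$ write $e_J=\sum_{i\in J}e_i$. Call $H_v$ *sound* if $\gamma+w_i(v+e_J)\le\eta$ for all $i$ and $J$. A point $x\in X$ in a sound box $H_v$ lies in the cube assigned to $v+e_J$ provided that
$$u_i(x)\le w_i(v+e_J)\quad(i\in J),\qquad u_i(x)\ge\gamma+w_i(v+e_J)\quad(i\notin J).\tag{2.10}$$
We show that such a $J$ exists.

Suppose that $x$ is not a corner point and that $J=\emptyset$ does not work. Then $u_i(x)<\gamma+w_i(v)\le\eta$ for some $i$, and the other depths are at least $\eta$. Either rule gives $w_i(v+e_i)\ge u_i(x)$, so $J=\{i\}$ works.

If $x$ is a corner point, take
$$J=\{i:u_i(x)<\gamma+\max_{I\not\ni i}w_i(v+e_I)\}.$$
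The second part of (2.10) is immediate. For $i\in J$, the set $\mathcal N_i(v+e_J-e_i)$ contains every $v+e_I$ with $i\notin I$, including $v$ itself. So $w_i(v+e_J)$ is given by rule 1 and exceeds $u_i(x)$. This is the first part of (2.10).

Cover each unsound box meeting $D$ by $2^m$ extra cubes. By (2.9) their expected number is at most $d^3k$. Lemma 2.6 and (a) show that whp $X$ can be covered by
$$k\big((1+\zeta)(1+\gamma)\big)^{-m}+O((d^2+\omega)k)$$
cubes centred in $D$. Since $\gamma=(1-\beta)d(1+\zeta)^{-m}$, we have $(1+\zeta)(1+\gamma)\ge1+A\varepsilon/2$ for large $A$. The number of cubes is then at most $k$. □

## 3. Analysis of problem 2

For the lower bound we use Lemma 2.4 again. When its tolerance is a small multiple of $d^{1/m}$, the sample is unlikely to supply centres for any of the templates.

**Theorem 3.1.** *For $\|\ \|_\infty$, whp $z_2^*\ge r_\infty(1+cd^{1/m}-C\omega)$.*

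**Proof.** We work with the original $n$ points, for which Lemma 2.3 holds by (b). Take $\zeta=ad^{1/m}$, with $a$ a small constant. If $\omega>\zeta$, the result follows from $z_2^*\ge z_1^*$ and Theorem 2.2 on enlarging $C$. So assume that $\omega\le\zeta$. Since $m\ge2$, we may choose $d_0$ so that $d\ell\le\zeta$ as well.

Suppose that a minimum cover with centres in $X$ has $k'\le k$ cubes. On the event of Lemma 2.3 we have $k'\ge W-U\ge k/2$, and (2.6) gives $\Delta\le C_1\zeta k$. Apply Lemma 2.4 with $\delta=\eta=C_1\zeta$. It yields at most $e^{C_2k}$ templates, where neither $C_1$ nor $C_2$ depends on $a$.

If the cover fits a given template, then $k'$ prescribed cubes of side $\eta$ contain distinct sample points. For small $a$, the probability of this is at most
$$(n\eta^m/W)^{k'}\le\big(2(C_1a)^m\big)^{k/2}.$$
For sufficiently small $a$, the sum over the templates is at most $e^{-k}$. □

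**Theorem 3.2.** *For either norm, with $r=r_e$ or $r_\infty$ respectively, whp $z_2^*\le r(1+Cd^{1/m}+C\omega)$.*

**Proof.** Divide space into *small cubes* of side $1/(2m)$. For $Y\subseteq X$, add to $|Y|$ the number of small cubes that meet $D$ and are not covered by the standard balls centred at $Y$. Let $G(X)$ be the minimum of this sum over $Y$.

The sample points in a small cube can be covered from any one of them, so it is enough to show that $G\le k$ whp. The function $G$ is decreasing in $X$, so by (b) we may take $X$ to be Poisson. Deleting all centres in one cell uncovers $O(1)$ small cubes, so Lemma 2.6 applies to $G$.

Put $\sigma=ad^{1/m}$ and $\zeta=A(\sigma+\omega)$. Let $Y_0$ be the set of centres of a periodic covering by standard balls, with density at most $\vartheta+\omega$ and $O(1)$ centres per cell. Some translate $P$ of $(1-(3m+2)\sigma)Y_0$ has at most $\vartheta W+O((\sigma+\omega)k)$ points near $D$.

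Apply Lemma 2.7 to $P$ with $K=1$ and nonempty balls acceptable. Its hypothesis holds if $a$ is a large constant. For each $p\in P$ near $D$ that does not fail, select a point of $\Pi$ within $(m+1)\sigma$ of $\phi(p)$. Let $Y$ consist of the selected points that lie in $D$.

Let $\rho\in\{1,1/2\}$ be the radius of a standard ball. Every point of $D$ is within $\rho(1+m\sigma)(1-(3m+2)\sigma)$ of $\phi(p)$ for some $p\in P$ near $D$, and
$$\rho(1+m\sigma)(1-(3m+2)\sigma)+(m+1)\sigma\le\rho.$$
So an uncovered small cube meeting $D$ lies within bounded distance of $\partial D$ or of a failed $p$ near $D$. The expected number of cubes of the second kind is $O(2^{-1/\sigma}k)\le d^3k$. By Lemma 2.6, whp
$$G\le k(1+\zeta)^{-m}+O((\sigma+\omega)k),$$
which is at most $k$ for large $A$. □

Theorems 3.1 and 3.2 give (1.2). Theorems 2.1 and 2.3 give (1.3), and Theorems 2.1 and 3.2 give (1.4).

## 4. Analysis of problem 3

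We treat this problem for $\|\ \|_\infty$ only.

**Theorem 4.1.** *For $\|\ \|_\infty$, whp*
$$1-d-Cd^{6/5}\ell-C\omega\le z_3^*\,(k/V)^{1/m}\le1-d+Cd^{6/5}+C\omega.$$

**Proof.** As observed in [4], a set of diameter at most $a$ in this norm lies in a cube of side $a$, and the converse is clear. Hence $z_3^*$ is twice the optimal value of problem 1 with unrestricted centres. The lower bound is therefore Theorem 2.2, and the upper bound follows from Theorem 2.4. □

Together with Theorems 2.2 and 2.4, this proves (1.1).
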